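# The Cost of Covering Up One Lie in Dynamic Information Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator who misreports the first observation of a partially observable Markov decision process may have to keep lying if the observations are to retain their usual law. We study the least expected number $C_N$ of further lies over $N$ stages. The model is finite, the controller uses a fixed deterministic finite-memory policy, and the manipulator sees the hidden state. Without any mixing or positivity assumption, we prove a gap theorem: either $C_N$ grows linearly, or $C_N\le KN^\alpha$ with $K$ and $\alpha<1$ depending only on the closed loop. Rates such as $N/\log N$ are therefore impossible, although no single $\alpha$ serves all systems. There is no gap at the lower end: one finite system with one real parameter realizes every nondecreasing rate $f\ge1$ with $f(N^2)=O(f(N))$, however slow. When reports do not feed back into the system, $C_N$ is either bounded or linear.

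## 1 Introduction

A decision-maker (DM) who cannot see the state of her system can still check whether her observations look as they should. A false observation that is plausible on its own may fail this check later, because the observations that follow do not fit it. Further falsifications are then needed. They change the DM's actions, hence the state, and may need covering in turn.

The dynamic information manipulation game (DIMG) of Liu and Zhu [1] is a natural setting for this problem. An information manipulator (IM) redesigns the joint law of the observable and hidden states of a partially observable Markov decision process (POMDP). He must preserve the hidden marginal at each stage, and he pays the total variation distance from the true kernel. Stealth is an assumption of that model. Its authors note that the DM could apply statistical tests, and suggest that short manipulations are safer for the IM.

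In this paper, we ask what it costs to make the shortest manipulation undetectable. The IM lies at stage $0$ and must then give the observation sequence exactly its nominal law. The cost charged in [1] becomes the expected number of further lies. We call its minimum over $N$ stages the cover-up cost $C_N$.

We obtain three results for finite models with a fixed deterministic finite-memory policy.

1. Either $C_N$ is of order $N$, or $C_N\le KN^\alpha$ with $\alpha<1$. The second case holds exactly when, for every $\varepsilon>0$, polynomially many lies in $1/\varepsilon$ keep the entire infinite sequence within total variation $\varepsilon$ of nominal (Theorem 1).
2. This gap cannot be widened uniformly over systems, and it has no counterpart above bounded growth. Every exponent in $(0,1)$ occurs, as do $\log N$, $\log\log N$ and unbounded rates slower than any prescribed one (Theorem 2).
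3. Intermediate growth requires feedback. Without it, $C_N$ is bounded or linear (Theorem 3).

The proof of the gap theorem has three steps. A sublinear cost first yields an undetectable way for the IM to wait without losing the ability to return to the truth. He then returns at a uniformly random time, which dilutes the evidence at a polynomial rate. A rejection procedure removes the evidence that remains.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 proves the gap theorem and constructs the examples. Section 5 treats systems without feedback, and Section 6 concludes.

## 2 Related Works

The effect of manipulated observations on a controller's performance is studied in [1, 2]. Our stealth constraint is that of the perfect illusory attacks of Franzmeyer et al. [3], who construct such attacks on benchmarks and learn approximate ones. Trade-offs between damage and detectability appear in [4] for linear systems and in [5, 6] for Markov decision processes. Constraints on the law of a sender's messages also arise in [8, 9].

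The closest classification of growth rates that we know is due to Santi, Chen and Gündüz [7]. They consider an actuator attack under a relative entropy budget, with an irreducible observed chain and identifiable actions, and show that its gain is bounded or of order $\sqrt N$. We study a different quantity, the effort required for exact stealth, and allow hidden states and arbitrary recurrence structure.

Without feedback, $C_N$ is a causal transport cost in the sense of [10]. Dynamic programming methods for Markov chains [11, 12] address bicausal or Markovian couplings. Our IM has more freedom, since a report may reveal information about his later reports that the true state does not carry.

Several of our tools are borrowed. Lemma 1 quantifies the merging of opinions [13]; see [14] for related exponential bounds. Its proof adapts the exterior-square method of Benoist, Fraas, Pautrat and Pellegrini [15]. Lemma 5 is the monotone condition argument of Maurer and Pietrzak [16]. We prove both for completeness and claim no novelty for them. Hiding an event at a random time is familiar from covert communication [17]. The register that reads a binary expansion in Section 4.4 goes back to Rabin [18].

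## 3 Cover-Up in the Manipulation Game

### 3.1 Lower Level Closed Loop

Let $\mathcal X$ and $\mathcal Y$ be finite, and put $\mathcal Z=\mathcal X\times\mathcal Y$. The state $Z_n=(X_n,Y_n)$ moves according to a kernel $Q(x',y'|x,y,a)$. The DM sees only $X_n$ and follows a fixed deterministic, time-invariant policy with finite memory. We append this memory to $Y_n$. The closed loop is then a Markov chain on $\mathcal Z$ with some transition matrix $q$, about which we assume nothing.

Let $\mu$ be the initial law. The resulting law $P^0$ of $(X_0,X_1,\dots)$ is called *nominal*. Let $\mu_n$ be the nominal conditional law of $Z_n$ given $X_{0:n}$.

We write $P_z$ for the law of $(X_1,X_2,\dots)$ when $Z_0=z$. For a nonnegative row vector $b$, put $P_b=\sum_z b(z)P_z$. For $S\subset\mathcal Z$, put $P_S=P_{\mathbf 1_S}$. For a word $u$, $P_b(u)$ is the mass of the sequences beginning with $u$, and $P_b(\cdot|u)$ is the conditional law of the remainder.

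Let $M_u(z,z')$ be the probability that the chain started at $z$ emits $u$ and ends at $z'$. Then $bM_u$ is an unnormalized information state. We denote its normalization by $b_u$, so that $P_b(\cdot|u)=P_{b_u}$. Let $S\cdot u$ be the support of $\mathbf 1_SM_u$, and let $p$ be the least positive entry of $q$. Then

$$\mathbf 1_SM_u\ge p^{|u|}\,\mathbf 1_{S\cdot u}.\tag{1}$$

Total variation distance, with values in $[0,1]$, is denoted by $d$. The letters $K$ and $\kappa$ denote positive constants that depend only on $q$ and may change from line to line.

### 3.2 Upper Level Cover-Up Problem

The *initial lie* replaces $\mu$ by a law $\nu$ with the same two marginals. At stage $n\ge1$, the IM chooses the conditional law $\Pi_n$ of $Z_n$ given $Z_{0:n-1}$. This design is *stagewise consistent* [1] if its $Y$-marginal equals that of $q(\cdot|Z_{n-1})$.

**Definition 1.** (Cover-Up Cost.) A sequence of designs is *stealthy up to stage $N$* if $X_{0:N}$ has its nominal law. It is *stealthy* if this holds for every $N$. The cover-up cost is

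$$C_N=\min\ \mathbb E\sum_{n=1}^N d\big(\Pi_n,\,q(\cdot|Z_{n-1})\big),$$

where $Z_0\sim\nu$ and the minimum is over consistent designs that are stealthy up to stage $N$.

This is the manipulation cost of [1], halved and undiscounted. The IM can always draw the observations from the conditional laws of $P^0$ while ignoring the system, so $C_N\le N$. The minimum is attained because the feasible laws of $Z_{0:N}$ form a compact polytope on which the cost is continuous.

We use an equivalent description by *strategies*. At stage $n$, a truthful pair $(\bar X_n,Y_n)$ is drawn from $q(\cdot|Z_{n-1})$. The IM sees it and reports $X_n$, using the history and private randomness. He *lies* if $X_n\ne\bar X_n$. The next transition starts from $Z_n=(X_n,Y_n)$.

By the coupling inequality, a strategy induces consistent designs whose cost is at most its expected number of lies. Conversely, maximal coupling of the conditional laws given $Y_n$ implements any consistent design with equality. Thus $C_N$ is the least expected number of lies at stages $1,\dots,N$.

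## 4 Analysis of the Cover-Up Cost

### 4.1 Decision-Maker's Information States

We first show that two forecasts approach each other exponentially fast on words where their likelihoods are comparable.

**Lemma 1.** There is $\theta_1\in(0,1)$ such that, for all probability vectors $a,b$ and all $k\ge0$, $H\ge1$,

$$\sum_{|u|=k,\ 0<P_a(u)\le HP_b(u)}P_a(u)\,d(P_{a_u},P_{b_u})\le K\sqrt H\,\theta_1^k .$$

**Proof.** For an antisymmetric matrix $\omega$ on $\mathcal Z\times\mathcal Z$, let $\|\omega\|$ be the total variation norm of the signed measure $\sum\omega(z,z')P_z\otimes P_{z'}$. Put $\omega_u=M_u^\top\omega M_u$. The measure of $\omega_u$ is obtained from that of $\omega$ by restricting to pairs of sequences that both begin with $u$, and deleting $u$. Hence $\omega\mapsto\omega_u$ preserves the null space of this seminorm. Let $r_u$ be its operator norm on the quotient. The sequence $D_k=\sum_{|u|=k}\sqrt{r_u}$ is submultiplicative.

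Put $a\wedge b=a^\top b-b^\top a$. Taking a marginal and using the triangle inequality give

$$2d(P_a,P_b)\le\|a\wedge b\|\le4d(P_a,P_b).$$

Since $(a\wedge b)_u=P_a(u)P_b(u)\,a_u\wedge b_u$, its seminorm is within constant factors of

$$\Delta_u:=P_a(u)P_b(u)\,d(P_{a_u},P_{b_u}),$$

where $\Delta_u=0$ if either probability vanishes.

Let $R=(P_a+P_b)/2$ and $f=\frac12\,dP_a/dR$. Let $f_k$ be the conditional expectation of $f$ given the first $k$ symbols. The two forecasts have densities $f/f_k$ and $(1-f)/(1-f_k)$ with respect to $R(\cdot|u)$, so

$$\Delta_u=2R(u)^2\,\mathbb E_R\big[|f-f_k|\ \big|\ u\big].$$

By Jensen's inequality and martingale convergence, $\sum_{|u|=k}\sqrt{\Delta_u}\le(2\mathbb E_R|f-f_k|)^{1/2}\to0$. The wedges of unit vectors span the antisymmetric matrices, so $D_k\to0$. Submultiplicativity now gives $D_k\le K\theta_1^k$.

Each term of the asserted sum is at most $\sqrt{H\Delta_u}\le\sqrt{2Hr_u}$, which proves the lemma. ∎

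Suppose that the true state is $z$ and the DM gives weight to every state of $S$. Truthful reporting has no component that she can detect with certainty when the pair belongs to

$$\mathcal T=\{(z,S):P_z\ll P_S\}.$$

This set is closed under truthful reporting: if $(z,S)\in\mathcal T$ and $M_u(z,z')>0$, then $(z',S\cdot u)\in\mathcal T$. To see this, restrict both measures to the sequences beginning with $u$.

The next lemma upgrades absolute continuity to a moment bound.

**Lemma 2.** There is $\eta>0$ such that, for all $(z,S)\in\mathcal T$ and $k\ge0$, the ratio $L_k=P_z(X_{1:k})/P_S(X_{1:k})$ satisfies $\mathbb E_zL_k^\eta\le K$.

**Proof.** Stopping at the first crossing gives $P_S(\sup_kL_k>H)\le1/H$. By absolute continuity, we can fix $H\ge1$ with $P_z(\sup_kL_k>H)\le1/4$ for all the finitely many pairs in $\mathcal T$. Put $H_j=H(2-\theta_1^{j/2})$, and let $J$ be the first $j$ with $L_j>H_j$. Then $J\ge1$ and $P_z(J<\infty)\le1/4$.

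Suppose $J=j+1$, and write $u=X_{1:j}$ and $x=X_{j+1}$. Then $P_z(x|u)/P_S(x|u)>H_{j+1}/H_j$, so

$$P_z(x|u)-P_S(x|u)\ge\kappa\,\theta_1^{j/2}P_z(x|u).$$

For fixed $u$, the left sides sum to at most $d(P_z(\cdot|u),P_S(\cdot|u))$. Since $L_j\le2H$, Lemma 1 gives $P_z(J=j+1)\le K\theta_1^{j/2}$. We can therefore choose $\eta>0$ such that $\mathbb E_z[p^{-\eta J};J<\infty]\le1/2$ throughout $\mathcal T$.

Let $\Phi_k$ be the maximum of $\mathbb E_zL_i^\eta$ over $\mathcal T$ and $i\le k$. It is finite by (1). For a word $u$, the quantity $P_z(uv)/P_z(u)$ is a convex combination of the $P_{z'}(v)$ with $(z',S\cdot u)\in\mathcal T$. Also $P_S(uv)\ge p^{|u|}P_{S\cdot u}(v)$. Jensen's inequality gives, for $|u|\le i\le k$,

$$\sum_{|v|=i-|u|}\frac{P_z(uv)^{1+\eta}}{P_S(uv)^\eta}\le P_z(u)\,p^{-\eta|u|}\,\Phi_k .$$

Sum this over the words at which $J$ stops by time $i$. On $\{J>i\}$ we have $L_i\le2H$. Hence $\Phi_k\le(2H)^\eta+\Phi_k/2$. ∎

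### 4.2 Manipulator's Recovery Problem

Consider the finite Markov decision process whose states are the pairs $(z,S)$, with $S=\emptyset$ allowed. The next hidden state $y'$ is drawn according to $q(\cdot|z)$. The IM then chooses $x'$, and the pair becomes $((x',y'),S\cdot x')$. Stealth is not required in this auxiliary problem.

Let $\mathcal W$ be the set of pairs from which $\mathcal T$ can be reached with probability one. No pair $(z,\emptyset)$ belongs to $\mathcal W$.

In a finite Markov decision process, one stationary rule maximizes the probability of reaching a given set from every state [19, Section 10.6]. This has two consequences.

- From $\mathcal W$, that rule stays in $\mathcal W$ until it reaches $\mathcal T$, and the hitting time has a geometric tail.
- From outside $\mathcal W$, every strategy avoids $\mathcal T$ forever with probability at least $\kappa$.

The *recovery strategy* follows that rule until it reaches $\mathcal T$, and is truthful afterwards. It lies at most $K$ times in expectation.

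**Lemma 3.** There is $\theta_2\in(0,1)$ with the following property. Let $R$ be the law of the reports under recovery from $(z,S)\in\mathcal W$. Let $b$ be a probability vector with $b\ge\delta\mathbf 1_S$, where $\delta>0$. Then $R\ll P_S$, and $P_b(u)\ge\delta p^{|u|}$ whenever $R(u)>0$. Moreover,

$$\sum_{|u|=k}R(u)\,d\big(R(\cdot|u),P_b(\cdot|u)\big)\le K\delta^{-1/2}\theta_2^k.\tag{2}$$

**Proof.** The pair stays in $\mathcal W$, so $R(u)>0$ implies $S\cdot u\neq\emptyset$. The lower bound on $P_b(u)$ follows from (1). Conditioning on the history at the hitting time of $\mathcal T$ gives $R\ll P_S$.

Suppose first that $(z,S)\in\mathcal T$, so that $R=P_z$. By Lemma 1, the words with $L_k\le\theta_1^{-k}$ contribute at most $K\delta^{-1/2}\theta_1^{k/2}$ to (2). By Lemma 2, the other words have probability at most $K\theta_1^{\eta k}$. This proves (2) on $\mathcal T$ with some rate $\theta'<1$.

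In general, condition on the history at a stage $j\le k$ and use the convexity of $d$. The set $\mathcal T$ has been reached except with probability $K(\theta'')^j$, for some $\theta''<1$. After the first $j$ reports $v$, we have $b_v\ge\delta p^j\mathbf 1_{S\cdot v}$. The left side of (2) is therefore at most

$$K(\theta'')^j+K(\delta p^j)^{-1/2}(\theta')^{k-j}.$$

Take $j=\lfloor\gamma k\rfloor$ for a sufficiently small constant $\gamma>0$. ∎

We next show that a sublinear cost allows the IM to wait indefinitely with recovery still available. Put $S_n^\delta=\{z:\mu_n(z)\ge\delta\}$, which is a function of the reports.

**Lemma 4.** If $\liminf C_N/N=0$, there is a stealthy strategy $\sigma$ such that

$$\mathbb P^\sigma\big((Z_\tau,S_\tau^\delta)\notin\mathcal W\big)\le K\delta\qquad\text{for all }\tau\ge0,\ \delta>0.$$

**Proof.** Choose $N_i\to\infty$ with $C_{N_i}/N_i\to0$, and optimal strategies $\sigma_i$. Along a subsequence, the laws of $Z_{0:n}$ converge for every $n$. Consistency and stealth are closed conditions on these laws, so the limit is realized by a stealthy strategy $\sigma$.

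For each $(z,S)\notin\mathcal T$, some $P_S$-null set has positive $P_z$-probability. For fixed $S$, take the union of these sets over $z$ and approximate it by cylinders. For every $\varepsilon>0$ we obtain a length $k$ and sets $B(S)\subset\mathcal X^k$ with

$$P_S(B(S))\le\varepsilon,\qquad P_z(B(S))\ge\kappa\quad\text{whenever }(z,S)\notin\mathcal T.$$

Here $\kappa$ does not depend on $\varepsilon$.

Fix $\tau$ and $\delta$, and put $S_n=S_\tau^\delta\cdot X_{\tau+1:n}$ for $n\ge\tau$. By averaging, there is $n\in[\tau,N_i-k]$ such that $\sigma_i$ lies during stages $n+1,\dots,n+k$ with probability $o(1)$ as $i\to\infty$. Let $E$ be the event $\{X_{n+1:n+k}\in B(S_n)\}$.

In the nominal chain, $Z_\tau\notin S_\tau^\delta$ has probability at most $|\mathcal Z|\delta$. Outside that event, $Z_n\in S_n$. Hence $P^0(E)\le|\mathcal Z|\delta+\varepsilon$.

Under $\sigma_i$, comparison with truthful reporting from stage $n$ gives

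$$\mathbb P^{\sigma_i}(E)\ge\kappa\,\mathbb P^{\sigma_i}\big((Z_n,S_n)\notin\mathcal T\big)-o(1).$$

By the second consequence above, the probability on the right is at least $\kappa\,\mathbb P^{\sigma_i}((Z_\tau,S^\delta_\tau)\notin\mathcal W)$. Stealth gives $\mathbb P^{\sigma_i}(E)=P^0(E)$. Let $i\to\infty$ and then $\varepsilon\to0$. ∎

### 4.3 The Gap Theorem

Approximate stealth can be made exact in real time.

**Lemma 5.** Suppose that a strategy lies $B$ times in expectation during the first $N$ stages, and that its report law $R$ satisfies $d(R,P^0)\le\varepsilon\le1$. Then $C_N\le B+2N\sqrt\varepsilon$.

**Proof.** For a report history $w$ with $R(w)>0$, let $r(w)$ be the minimum of $P^0(v)/R(v)$ over the nonempty prefixes $v$ of $w$. Note that $r(X_0)=1$. Put $m(w)=r(w)R(w)$, with $m(w)=0$ when $R(w)=0$. Then $m(w)\le P^0(w)$.

Let the given strategy propose reports. After history $w$, accept the proposal $x$ with probability $r(wx)/r(w)$. At the first rejection, and at all later stages, report $x$ with probability proportional to $P^0(wx)-m(wx)$.

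The probability of history $w$ with no rejection is $m(w)$. If $w$ has total probability $P^0(w)$, the mass using the alternative rule at the next stage is

$$P^0(w)-\sum_xm(wx)=\sum_x\big(P^0(wx)-m(wx)\big).$$

So $wx$ has probability $P^0(wx)$. By induction, the new strategy is stealthy.

Let $r_\infty$ be the limit of $r$ along the proposed sequence. For $s<1$, stopping gives $P^0(r_\infty<s)\le sR(r_\infty<s)$. Hence $R(r_\infty<s)\le\varepsilon/(1-s)$. A rejection ever occurs with probability

$$\mathbb E_R[1-r_\infty]\le\int_0^1\min\Big\{1,\frac{\varepsilon}{1-s}\Big\}ds=\varepsilon\Big(1+\ln\frac1\varepsilon\Big)\le2\sqrt\varepsilon .$$

A rejection adds at most $N$ lies. ∎

**Theorem 1.** For every finite closed loop $q$, there are $K,A>0$ and $\alpha<1$ such that the following are equivalent for every $\mu$ and every initial lie $\nu$.

(a) $\liminf_{N\to\infty}C_N/N=0$.

(b) For every $\varepsilon\in(0,1]$, some strategy has its entire report law within distance $\varepsilon$ of $P^0$ and lies at most $K\varepsilon^{-A}$ times in expectation over the infinite horizon.

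(c) $C_N\le KN^\alpha$ for all $N\ge1$.

**Proof.** Assume (a), and take $\sigma$ from Lemma 4. Fix $k\ge1$ and set

$$\delta=\theta_2^k,\qquad t=\big\lceil k(\theta_2^2p)^{-k}\big\rceil .$$

The IM draws $\tau$ uniformly from $\{0,\dots,t-1\}$ and follows $\sigma$ through stage $\tau$. If $(Z_\tau,S_\tau^\delta)\in\mathcal W$, he then follows the recovery strategy from this pair. Otherwise he becomes truthful. His expected number of lies is at most $t+K$.

Let $R_\tau$ be the report law for a fixed $\tau$. Define a comparison law $R_\tau'$ by continuing with the conditional laws of $P^0$, after stage $\tau+k$ in the first case and after stage $\tau$ in the second. Lemma 3 with $b=\mu_\tau$, together with Lemma 4, gives

$$d(R_\tau,R_\tau')\le K\delta^{-1/2}\theta_2^k+K\delta\le K\theta_2^{k/2}.\tag{3}$$

The first $\tau+1$ reports have their nominal law. By Lemma 3, $R_\tau'$ therefore has a density $f_\tau$ with respect to $P^0$ that depends only on $X_{0:\tau+k}$ and satisfies

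$$0\le f_\tau\le\delta^{-1}p^{-k},\qquad \mathbb E_{P^0}[f_\tau\mid X_{0:\tau}]=1.$$

Each $f_\tau-1$ has second moment at most $\delta^{-1}p^{-k}$. Two of them are orthogonal when their indices differ by at least $k$. Consequently,

$$\mathbb E_{P^0}\Big(\frac1t\sum_{\tau<t}f_\tau-1\Big)^2\le\frac{2k\,\delta^{-1}p^{-k}}{t}\le2\theta_2^k .$$

Combined with (3), this puts the report law $t^{-1}\sum_\tau R_\tau$ within $K\theta_2^{k/2}$ of $P^0$. Choose the least $k$ for which this is at most $\varepsilon$. Since $t$ grows at most exponentially in $k$, we obtain (b).

Assume (b). Lemma 5 gives $C_N\le K\varepsilon^{-A}+2N\sqrt\varepsilon$. Taking $\varepsilon=N^{-2/(2A+1)}$ yields (c) with $\alpha=2A/(2A+1)$. Finally, (c) implies (a). ∎

### 4.4 Examples

We now show that intermediate rates occur even when the unmanipulated observation reveals the state. We write $\asymp$ for equality up to positive constant factors as $N\to\infty$. In this subsection, constants may depend on $\alpha$ or $f$.

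**Theorem 2.** The following hold for finite systems with perfect truthful observations and a memoryless optimal policy.

(a) For every $\alpha\in(0,1)$, there is a seven-state system and an initial lie with $C_N\asymp N^\alpha$.

(b) There is one system, with a fixed initial lie and one free coin bias $\xi$, with the following property. For every nondecreasing $f:\mathbb N\to[1,\infty)$ with $f(N^2)=O(f(N))$, some $\xi\in(0,1)$ gives $C_N\asymp f(N)$.

**Proof.** Both systems have $\mathcal X=\mathcal Y$ and $\bar X_n=Y_n$. They contain two *home* states $h_0,h_1$, a start state $o$ and an absorbing trap $\bot$. The policy is $g(h_i)=i$ and $g(x)=*$ otherwise, which is optimal for the stage cost $\mathbf 1\{a\ne g(x)\}$. Action $*$ leads to $\bot$ from every state. Action $i$ leads from $h_i$ to a uniform home state.

Under $\mu$, $X_0=Y_0$ is uniform on $\{h_0,o\}$. Under $\nu$, $(X_0,Y_0)$ is uniform on $\{(h_0,o),(o,h_0)\}$.

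If $X_0=o$, all later states and nominal reports equal $\bot$, and no lie is needed. We may thus condition on $X_0=h_0$, which changes $C_N$ by a factor of two. Then $Y_0=o$. Stealth means that the actions $A_1,A_2,\dots$ are independent fair bits, and every stage spent away from home is a lie. We describe strategies by the actions they induce.

**Power growth.** Add two waiting states $w_0,w_1$ and a corridor state $c$. Put $\rho=2^{\alpha-1}$. For actions in $\{0,1\}$, the transitions are as follows.

- State $o$ leads to a uniform state in $\{h_0,h_1,w_0,w_1\}$.
- A home state leads to a uniform home state under either action.
- State $w_j$ leads to a uniform waiting state under action $j$, and to $c$ otherwise.
- State $c$ leads to $\bot$ under action $0$. Under action $1$, it stays at $c$ with probability $\rho$ and otherwise moves to a uniform home state.

For the lower bound, let $t=\lceil N^\alpha\rceil$. If the state is still waiting at stage $t$ with probability at least $1/4$, the cost is at least $t/4$. Otherwise it enters $c$ by stage $t$ with probability at least $1/4$.

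Draw the corridor's coins in advance. Independently of the entry, the first $k$ all prescribe staying with probability $\rho^k$. In that event, either $k$ consecutive actions starting at the entry equal $1$, or the state is trapped. Stealth therefore gives

$$\mathbb P(Y_{t+k}=\bot)\ge\rho^k/4-t\,2^{-k}.$$

Take the least $k$ with $2^{\alpha k}\ge8t$. The right side is then at least $\rho^k/8\asymp N^{\alpha-1}$. Since $t+k\le N/2$ for large $N$, the cost is at least $\kappa N^\alpha$.

For the upper bound, put $k=\lceil\log_2N\rceil$ and $t=\lceil2\sum_{i<k}(2\rho)^i\rceil=O(N^\alpha)$. Draw $\tau$ uniformly from $\{1,\dots,t\}$. In $w_j$, induce $j$ before stage $\tau$ and $1-j$ at stage $\tau$. Call the state *active* during its first $k$ stages in $c$, and induce $1$ then. Call it *free* if it is neither waiting nor active.

Let $\gamma_n$ and $\phi_n$ be the conditional probabilities of being active and free at stage $n$, given $A_{1:n-1}$. Suppose inductively that these earlier actions are uniform. Actions induced from waiting states are fair bits independent of $\tau$. So the conditional probability of waiting is at most $1/2$, and summing over the time $i$ already spent in $c$ gives

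$$\gamma_n\le\frac1{2t}\sum_{i<k}(2\rho)^i\le\frac14\le\phi_n .$$

In a free state, induce $0$ with probability $\gamma_n/\phi_n$. Otherwise induce a fair bit, using the truthful one at home. This makes $A_n$ conditionally fair.

Waiting costs at most $t$ lies. Active stages cost at most $\sum_n\mathbb E\gamma_n\le1/(1-\rho)$, and so do the lies at home. Any other lie requires staying in $c$ for more than $k$ stages, which has probability at most $\rho^k$. The total is at most $t+2/(1-\rho)+N\rho^k=O(N^\alpha)$, proving (a).

**Slow growth.** Every state other than $o$ and $\bot$ is now of one of three kinds.

- A *rigid* state carries a fresh fair bit, and the opposite action leads to $\bot$. Home states are rigid.
- A *forced* state demands a fixed bit, and the opposite action leads to $\bot$.
- A *choice* state carries a fresh fair bit and has two options, selected by whether the action equals that bit. The IM can pick an option privately while inducing a fair bit independent of his pick.

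From $o$, the system passes through rigid states and reads the actions in blocks of three. Blocks $000$ and $001$ are the digits $0$ and $1$, and any other block ends the reading. Under stealth, the digit string $w$ has probability $\frac34\,8^{-|w|}$.

The system stores two bits $B,B'$, initially $0$. Each digit overwrites each bit independently with probability $1/2$. After reading $w$, each bit equals $1$ with some probability $v(w)$. The strings of length $n$ give each multiple of $2^{-n}$ in $[0,1)$ exactly once.

The system then tosses two coins $\Xi,\Xi'$ of bias $\xi$ and stores $s=(\Xi-B)(\Xi'-B')$. If the actions have followed the rigid bits, then

$$\mathbb E[s\mid w]=\delta_w:=(\xi-v(w))^2 .$$

We will choose $\xi$ non-dyadic, so $\delta_w>0$.

Rounds $0,1,2,\dots$ follow. Each consists of a choice stage and a test stage, until the state reaches home or $\bot$. The table gives the options, listing the kind of the test state and then its successor.

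| Type | First option | Second option |
|---|---|---|
| $s=1$ | forced $0$, then idle | rigid, then carrier |
| $s=-1$ | forced $1$, then idle | same |
| $s=0$ | rigid, then idle | same |
| idle | forced $1$, then toss | rigid, then idle |
| carrier | forced $0$, then toss | rigid, then home |

A toss produces a carrier or a home state with equal probabilities. This defines a finite system. We bound its cost conditionally on $w$, writing $\delta=\delta_w$.

For an upper bound, follow all rigid and forced bits. In round $0$, let a mass $\mathbb P(s=-1|w)$ of type $s=1$ take its first option. This leaves carrier mass $\delta$. In each later round, send equal and maximal masses of idle states and carriers to their first options.

The two forced masses are always equal and have the same successor law. Every action is thus fair and independent of the next state, so the strategy is stealthy. The carrier mass stays at $\delta$ and the idle mass falls by $\delta$ per round, until less than $\delta$ remains. The state is home within $1/\delta+3$ rounds. The conditional cost is at most

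$$3|w|+K\min\{N,1/\delta_w\}.\tag{4}$$

For a lower bound, take any strategy stealthy up to $N$. Assume

$$\delta\le1/16,\qquad|w|\le1/\delta,\qquad N\ge\delta^{-3}.\tag{5}$$

Let $\varepsilon$ be the conditional probability of being trapped by stage $\lfloor N/2\rfloor$. If $\varepsilon>\delta^2$, the conditional cost is at least $1/(2\delta)$. Suppose instead that $\varepsilon\le\delta^2$, and put $t=\lfloor1/(16\delta)\rfloor$. Rounds $0,\dots,t$ end before stage $\lfloor N/2\rfloor$.

Draw the rigid bits of the reading phase in advance. If the actions spell $w$ and the state is not trapped, these bits also spell $w$. The bits and the actions spell $w$ with the same probability. Hence the conditional law of $s$ on untrapped paths is dominated by its law under (4)'s strategy, and misses mass at most $\varepsilon$.

At a test stage, let $F_0,F_1$ be the conditional probabilities of the two forced kinds. The action is fair, the rigid bits are fair, and a mismatch leads to the trap. Therefore $|F_1-F_0|\le2\varepsilon$.

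Let $k_r$ be the carrier mass entering round $r\ge1$, and let $e_r$ be the idle mass taking its first option in that round. The preceding observations give

$$k_1\le\delta+3\varepsilon,\qquad e_r\le k_r+2\varepsilon,\qquad k_{r+1}\le\tfrac12(k_r+e_r)\le k_r+\varepsilon .$$

Thus $k_1\le2\delta$, and $e_r\le\delta+(r+4)\varepsilon\le2\delta$ for $r\le t$. The state is still idle after round $t$ with probability at least $1-\varepsilon-2\delta-2t\delta\ge1/2$. So under (5), the conditional cost is always at least $1/(32\delta_w)$.

It remains to choose the bias. Take $\xi=\sum_j2^{-n_j}$, with $n_1$ large and $n_{j+1}\ge n_j+2$. For $n_j\le n<n_{j+1}$, the length-$n$ string with $v(w)$ just below $\xi$ satisfies

$$2^{-n_{j+1}}\le\xi-v(w)\le\tfrac43\,2^{-n_{j+1}} .$$

All other strings of that length have $|\xi-v(w)|\ge2^{-n}/3$, and their values of $1/\delta_w$ sum to at most $K4^n$. Since $\sum_n8^{-n}4^n<\infty$, averaging the two conditional bounds gives

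$$\kappa\sum_{j:\,64^{n_{j+1}}\le N}8^{-n_j}4^{n_{j+1}}\ \le\ C_N\ \le\ K+K\sum_j8^{-n_j}\min\{N,4^{n_{j+1}}\}.\tag{6}$$

Define recursively

$$b_j=f(4^{n_j})-f(4^{n_{j-1}})+\frac1{n_j},\qquad n_{j+1}=\Big\lceil\frac{3n_j+\log_2b_j}{2}\Big\rceil,$$

omitting the subtracted term for $j=1$. The hypothesis makes $f$ at most polylogarithmic, so $|\log_2b_j|=O(\log n_j)$. For large $n_1$ we obtain $\frac54n_j\le n_{j+1}\le2n_j$. Moreover, $8^{-n_j}4^{n_{j+1}}\asymp b_j$ and $\sum_{i\le j}b_i\asymp f(4^{n_j})$.

On the right of (6), the terms with $4^{n_j}\le N$ sum to $O(f(N))$, and the others sum to $O(1)$. On the left, the last index $j$ satisfies $N<64^{n_{j+2}}\le(4^{n_j})^{16}$. Hence $f(N)=O(f(4^{n_j}))$, which proves (b). ∎

## 5 Impact of Feedback

In both examples, a false report can change the state irreversibly. We now suppose that $q(\cdot|x,y)$ does not depend on $x$. This covers monitoring and prediction problems, in which actions affect only the costs. The truthful process $(\bar X_n,Y_n)$ is then unaffected by the IM, and information states may be regarded as vectors on $\mathcal Y$.

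Let $m$ be a common multiple of the periods of the recurrent classes of $Y$. Append the clock $n\bmod m$ to $Y_n$, which leaves $C_N$ unchanged. In each recurrent class, the $m$-step chain on the states with a given clock value is now irreducible and aperiodic.

The *regime* $\Lambda(x)$ of a sequence lists the limiting frequencies of all words among the starting stages congruent to $1$ modulo $m$. Changing finitely many symbols does not change it. By the ergodic theorem, $\Lambda(\bar X)$ exists almost surely and is determined by the class that absorbs $Y$. Classes with the same regime have the same stationary observation law at each clock value.

We use the following form of maximal coupling. To *correct* a proposal $x$ from law $F$ to law $G$, keep it with probability $\min\{1,G(x)/F(x)\}$. Otherwise *override* it by a draw from the normalized positive part of $G-F$. The result has law $G$, and an override has probability $d(F,G)$.

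**Lemma 6.** Suppose that there is no feedback and that the true state is recurrent with regime $\ell$. Let $b$ be a probability vector on states with the current clock value, with $P_b(\Lambda=\ell)>0$. The IM can produce the report law $P_b(\cdot\mid\Lambda=\ell)$ with at most $K$ lies in expectation.

**Proof.** The IM first reports the output of a private copy of the chain, started from $b$ and conditioned on regime $\ell$, until that copy is recurrent. The conditioned process is a finite Markov chain, so this takes expected time at most $K$. We may thus assume that $b$ is carried by recurrent states of regime $\ell$.

Let $\pi$ be the stationary vector of the true class at the current clock value. The vector $b$ is bounded by $K$ times the average of the corresponding vectors over all classes of regime $\ell$. These vectors have the same observation law, so $P_b\le KP_\pi$. By Lemma 1, there is $k$, depending only on $q$, such that

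$$\sum_{j\ge k}\ \sum_{|u|=j}P_b(u)\,d\big(P_b(\cdot|u),P_\pi(\cdot|u)\big)\le\frac12.\tag{7}$$

An *attempt* begins by reporting a word $u$ of length $k$ drawn from $P_b$. The IM then starts a virtual chain from $\pi_u$. It runs independently of the true chain until their hidden states meet, and copies the true chain afterwards. The expected meeting time is at most $K$.

The virtual outputs serve as proposals. After reports $w$, the next proposal is corrected from the one-step law of $P_\pi(\cdot|w)$ to that of $P_b(\cdot|w)$. At the first override, the attempt ends and a new one starts from the updated vector.

The decisions to keep proposals depend only on those proposals and on fresh randomness. Hence, given $w$ and that the attempt is still running, the next proposal does have the stated law. The reports therefore have law $P_b$. By (7), each attempt ends with conditional probability at most $1/2$. Each costs at most $K$ lies in expectation, which proves the lemma. ∎

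**Theorem 3.** Suppose that the finite closed loop $q(\cdot|x,y)$ does not depend on $x$. There is $K$ such that the following are equivalent for every $\mu$ and every initial lie $\nu$.

(a) $\liminf_{N\to\infty}C_N/N=0$.

(b) Some stealthy strategy satisfies $\Lambda(X)=\Lambda(\bar X)$ almost surely.

(c) $C_N\le K$ for all $N$.

**Proof.** Write $\ell^*=\Lambda(\bar X)$, and let $T$ be the first stage at which $Y$ is recurrent. Then $\mathbb ET\le K$, and the IM knows $\ell^*$ at stage $T$.

Assume (a), and take $\sigma$ from Lemma 4. Suppose that $T\le\tau$, $\ell^*=\ell$ and $(Z_\tau,S_\tau^\delta)\in\mathcal W$. Recovery lies only finitely often, so its reports have regime $\ell$. By Lemma 3, some state of $S_\tau^\delta$ gives this regime positive probability. Hence $P^0(\Lambda=\ell\mid X_{0:\tau})\ge\kappa\delta$.

This inequality thus holds at $\ell=\ell^*$ with probability at least $1-K\delta-\mathbb P(T>\tau)$. As $\tau\to\infty$, the posterior of each $\ell$ converges almost surely to $\mathbf 1\{\Lambda(X)=\ell\}$. So $\mathbb P^\sigma(\Lambda(X)=\ell^*)\ge1-K\delta$. Letting $\delta\to0$ gives (b).

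Now let $\sigma$ satisfy (b). For a history $w$ of stages $0,\dots,n$, define

$$\lambda_\ell(w)=\mathbb P^\sigma(X_{0:n}=w,\ T\le n,\ \ell^*=\ell),$$

$$\bar\lambda_\ell(w)=\mathbb P^\sigma(X_{0:n}=w,\ \ell^*=\ell)=P^0(X_{0:n}=w,\ \Lambda=\ell).$$

Let $F_\ell(\cdot|w)$ and $G_\ell(\cdot|w)$ be the laws of the next report conditioned on these two events. The law $G_\ell$ is a mixture containing $F_\ell$ with weight $\lambda_\ell/\bar\lambda_\ell$. Consequently,

$$\sum_{\ell,w}\lambda_\ell(w)\,d\big(F_\ell(\cdot|w),G_\ell(\cdot|w)\big)\le\sum_{\ell,w}\big(\bar\lambda_\ell(w)-\lambda_\ell(w)\big)=\mathbb P(T>n).\tag{8}$$

Define a new strategy that follows $\sigma$ through stage $T$. It then generates proposals by Lemma 6, with $b=\mu_T$ and $\ell=\ell^*$, and corrects each one from $G_\ell$ to $F_\ell$. After each override, it restarts Lemma 6 with the current information state.

As in Lemma 6, the next proposal has law $G_\ell(\cdot|w)$ given the reports $w$, the regime and the restart times. The next report thus has law $F_\ell(\cdot|w)$. By induction, all the probabilities $\lambda_\ell(w)$ are the same as under $\sigma$. Paths with $T>n$ are unchanged, so the new strategy is stealthy.

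By (8), the expected number of overrides is at most $\sum_n\mathbb P(T>n)=\mathbb ET$. The expected number of lies is at most $\mathbb ET+(K+1)(1+\mathbb ET)$, which gives (c). Finally, (c) implies (a). ∎

Both cases occur. If the original hidden chain is irreducible and aperiodic, there is only one regime, and every initial lie has a bounded cover-up cost.

Suppose instead that the hidden state is constant, and that its values generate independent observations with distinct laws. The regime then identifies $Y_0$. Condition (b) forces $(X_0,Y_0)$ to have law $\mu$, so every $\nu\ne\mu$ has a linear cover-up cost. The DM would learn the truth if the IM stopped lying, but the discrepancy with her first observation would be statistical evidence against him.

## 6 Concluding Remarks

We have treated stealth in the DIMG as a constraint and studied what it costs. In finite closed loops, the cost of covering one lie is either linear or smaller by a power of the horizon. With feedback it can be unbounded and arbitrarily slow, and without feedback it is bounded or linear.

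We close with a consequence and two open problems.

**Tolerating a risk of detection.** Suppose that $\liminf C_N/N=c>0$. By Lemma 5, every strategy with $o(N)$ expected lies has a report law at distance at least $c^2/4$ from nominal. Accepting a sufficiently small risk of detection therefore does not remove the need to lie at a positive rate.

**The remaining rates.** We have not characterized all sublinear rates. Theorem 2 does not cover, for example, $\exp(\sqrt{\log N})$. Our proof of Theorem 1 also gives no explicit formula for $\alpha$.

**Policies with unbounded memory.** An optimal POMDP policy may depend on the full information state. Theorem 1 does not apply to such policies, and we do not know whether the gap persists for them.
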